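# Sharp Rates for Learning from Positive and Unlabeled Data with a Timed Drift-Diffusion Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

Experts who label positive examples miss the hard ones, and in general the resulting bias cannot be removed using the labels alone. We determine what it costs to remove it when each label comes with its response time. Our expert accumulates Brownian evidence up to a fixed threshold and may give up earlier. We assume that the evidence has drift at least $v_0>0$ on every positive example. The feature distribution, the class posterior, and the dependence of the drift on observed and hidden features are arbitrary. For a known expert whose persistence decays with time at exponential rate $\kappa$, the minimax excess risk over any class of VC dimension $d$ is $(d/n)^{\gamma+o(1)}$, where

$$\gamma=\min\Big\{\frac12,\ \frac2\pi\arctan\frac{v_0}{\sqrt{2\kappa}}\Big\}.$$

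For the standard diffusion model we find the risk up to constant factors. The same exponent holds for a symmetric two-choice expert who also produces false positives. If the parameters and drifts are bounded and the class prior is bounded below, every smaller exponent is attainable in the standard model without knowing its thresholds or non-decision time.

## 1. Introduction

In learning from Positive and Unlabeled data (PU-learning), an example has features $X$, a class $y\in\{0,1\}$, and an indicator $l$ of having been labeled. Only positives are labeled, and the learner sees $(X,l)$. Write $t(x)=p(y=1|x)$ for the target and $s(x)=p(l=1|x,y=1)$ for the selection function. The data determine only the product $s(x)t(x)$.

Consider a moderator looking for fake reviews. If few reviews of some kind are flagged, then either few of them are fake or the fakes are hard to spot. The flags cannot separate these explanations. A clock can, because fakes that are hard to spot are also slow to be spotted.

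The manuscript *Exploiting Labeling Bias in Learning from Positive and Unlabeled Data* (Anonymous) asks when knowledge of human annotators lets us undo their bias. It takes $s$ and $t$ to be sigmoids, proves identifiability up to exchange, and points to psychophysics for better models. One of its experiments is a go/no-go task. The usual model of that task is the diffusion model (Ratcliff, 1978; Gomez et al., 2007), which predicts both a sigmoidal selection function and the times of the responses.

We use those times to learn with no model at all for $s$ or $t$ as functions of $x$. Our main result is the optimal distribution-free rate for a known expert and positive drifts (Theorems 1 and 2). It has a phase transition. For a symmetric diffusion expert, the supervised rate $\sqrt{d/n}$ is attainable exactly when the guaranteed probability of detecting a positive is at least $1/(1+e^{-\pi})\approx0.9586$. Below that level the rate remains polynomial, with an arctangent exponent.

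## 2. Brief Literature Review

The classical theory assumes that positives are Selected Completely At Random (SCAR), so that $s$ is constant (Denis, 1998; Elkan & Noto, 2008; Blanchard et al., 2010). Later work replaces SCAR by other information:

- a parametric form (Shajarisales et al., 2020; Furmańczyk et al., 2023);
- a restriction on the features entering $s$ (Bekker et al., 2019);
- agreement of the orders induced by $t$ and $st$ (Kato et al., 2019);
- confidence scores (Kumagai et al., 2026).

Coudray et al. (2023) give risk bounds when $s$ is known. We use none of these. In exchange we need response times and a model of the decision process.

### 2.1. Response Times and Extrapolation

The closest work is that of Echenique et al. (2026). In a symmetric two-choice diffusion model with heterogeneous drifts, they invert a Laplace transform to obtain a response-time weight that is unbiased for the mean drift. They also estimate the threshold consistently. Section 3.1 uses the same device. For our problem, however, the unbiased weight can have infinite variance, and our results concern what is possible in spite of this.

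Fudenberg et al. (2020) study identification of diffusion models. Balka et al. (2009) review cure models based on hitting times, and Weng & Engelhard (2026) relate cure models to PU-learning.

Training on corrected labels follows Natarajan et al. (2013). Trading bias for variance with Chebyshev-type functions, and proving lower bounds by complex analysis, follows work on unseen species and population recovery (Wu & Yang, 2019; Polyanskiy et al., 2017). Inverse trigonometric exponents also occur in the deterministic extrapolation of completely monotone functions (Brown & Grabovsky, 2024).

## 3. PU-learning Based On Response Times

Each example has a hidden signal strength $V\in\mathbb R$. The joint law of $(X,y,V)$ is arbitrary apart from Assumption 2 below. In particular, the expert may use cues that are missing from $X$.

**Assumption 1.** *The expert observes $Z_r=Vr+W_r$, $r\ge0$, where $W$ is an independent standard Brownian motion. Let $\tau$ be the first time that $Z$ reaches a threshold $a>0$. The expert gives up at a possibly randomized stopping time $S$ of $Z$. The threshold and the stopping rule are the same for all examples. We set $l=y\,\mathbf 1\{\tau<S\}$. The learner receives $n$ independent copies of $(X,l)$, together with $\tau$ whenever $l=1$.*

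The factor $y$ is the usual No False Positive assumption.

**Assumption 2.** *For a known $v_0>0$ and some $\epsilon\in[0,1/2]$, $\Pr(y=1,\ V<v_0)\le\epsilon$.*

We write $\Pr_v$ and $\mathbb E_v$ for conditioning on $X$, $y=1$ and $V=v$. Let

$$g_a(r)=a(2\pi r^3)^{-1/2}e^{-a^2/(2r)}.$$

This is the density of $\tau$ at zero drift, and its Laplace transform is $e^{-a\sqrt{2\lambda}}$.

**Lemma 1.** *There is a function $\psi:(0,\infty)\to[0,1]$, depending only on the expert, such that with $\varphi=g_a\psi$,*

$$\Pr\nolimits_v(l=1,\ \tau\in dr)=e^{av-v^2r/2}\varphi(r)\,dr\qquad(v\in\mathbb R).\tag{1}$$

*Proof.* For $v=0$ take $\psi(r)=\Pr_0(S>\tau\mid\tau=r)$. The event $\{\tau<S\}$ is determined at time $\tau$, where the Girsanov likelihood ratio is $e^{av-v^2\tau/2}$. □

We call $\psi$ the *persistence* of the expert, and we call the expert *known* if $a$ and $\psi$ are known. We use two conditions, with positive constants $\kappa,c_0,C_0$:

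- **(L)** $\psi(r)\ge c_0$ for $r\le1$, and $\varphi(r)\ge c_0e^{-\kappa r}$ for $r>1$.
- **(U)** $\varphi(r)\le C_0e^{-\kappa r}$ for all $r>0$.

In the *standard diffusion model*, the expert gives up when $Z$ reaches $-b<0$. Put $L=a+b$. Then $\varphi$ is positive and has the classical expansions (see Navarro & Fuss, 2009)

$$\varphi_{a,b}(r)=\sum_{j\in\mathbb Z}g_{a+2jL}(r)=\frac{\pi}{L^2}\sum_{j\ge1}j\sin\Big(\frac{j\pi a}{L}\Big)e^{-j^2\pi^2r/(2L^2)}.\tag{2}$$

So (L) and (U) both hold with $\kappa=\pi^2/(2L^2)$.

In this model a positive example is labeled with probability $(1-e^{-2bv})/(1-e^{-2Lv})$. For $a=b$ this is the sigmoid $1/(1+e^{-2av})$. By taking $b$ small and choosing $V\ge v_0$ as a function of $X$, we obtain every selection function with values in a compact subset of $(0,1)$.

Without the times, learning in this model is impossible even when $\epsilon=0$. A posterior slightly above $1/2$ with drift $v_0$ produces the same labels as a posterior slightly below $1/2$ with a suitable larger drift.

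### 3.1. An Extreme Scenario

Suppose that $\psi>0$. By (1), for every $v\ge0$,

$$\mathbb E_v\big[l/\psi(\tau)\big]=\int_0^\infty e^{av-v^2r/2}g_a(r)\,dr=1.$$

Thus $l/\psi(\tau)$ is an unbiased substitute for $y$, whatever $s$ and $t$ are. Under (L), its variance is finite for signals so strong that $v^2\ge2\kappa$.

Under (U), its variance is infinite for every weaker signal. Discarding slow responses and balancing the resulting bias against the variance gives the exponent $v_0^2/(v_0^2+2\kappa)$. The next section shows that this is not optimal.

## 4. Incorporating Weak Signals

Let $\mathcal F$ be a class of $\{0,1\}$-valued classifiers with VC dimension $d\ge1$, satisfying the usual measurability conditions. Put $\operatorname{err}(f)=\Pr(f(X)\ne y)$. The *excess risk* of a learner $\hat f$ is

$$\mathbb E\operatorname{err}(\hat f)-\inf_{f\in\mathcal F}\operatorname{err}(f).$$

Set $m=n/d$ and

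$$\lambda_0=v_0^2/2,\qquad \alpha=\arctan\sqrt{\lambda_0/\kappa},\qquad \gamma=\min\{1/2,\ 2\alpha/\pi\},$$

$$\rho=\rho(m)=\begin{cases}m^{-\gamma}(\log m)^{-3/2}&\text{if }\lambda_0<\kappa,\\ m^{-1/2}&\text{if }\lambda_0\ge\kappa.\end{cases}$$

Constants $c,C>0$ may change from line to line. They depend on the expert and on $v_0$, but never on $n$, $\mathcal F$, $\epsilon$ or the law of $(X,y,V)$. Throughout, $m$ exceeds such a constant.

### 4.1. Optimal Weights

**Lemma 2.** *Under Assumption 1 and (L), there is an explicit function $w$, depending on $m$, such that $\tilde y=l\,w(\tau)$ satisfies*

$$\begin{aligned}|\mathbb E_v\tilde y-1|&\le C\rho,&\mathbb E_v\tilde y^2&\le Cm\rho^2&&\text{for }v\ge v_0,\\ |\mathbb E_v\tilde y-1|&\le C,&\mathbb E_v\tilde y^2&\le Cm\rho&&\text{for all }v\in\mathbb R.\end{aligned}\tag{3}$$

This lemma and the theorems below are proved in the supplementary material. The weight is

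$$w(r)=\begin{cases}g_a(r)/\varphi(r)&r\le1,\\ q(r-1)/\varphi(r)&r>1.\end{cases}\tag{4}$$

If $\lambda_0\ge\kappa$, take $q(r)=g_a(1+r)\mathbf 1\{r\le(\log m)/(2\kappa)\}$. Otherwise put

$$N=\frac{\log m}{\pi},\quad z(\lambda)=\frac{2\lambda+\kappa-\lambda_0}{\kappa+\lambda_0},\quad\zeta(\lambda)=\arccos z(\lambda),\quad K(\lambda)=\cosh\big(N\zeta(\lambda)\big),$$

and let $q$ be the function whose Laplace transform is

$$\frac1\pi\int_0^\infty\frac{e^{-x}\sin(a\sqrt{2x})}{\lambda+x}\Big(1-\mathbf 1\{x\le\tfrac34\kappa\}\frac{K(\lambda)}{K(-x)}\Big)dx.\tag{5}$$

Without the term containing $K$, this would give the unbiased weight. That term removes the part of the branch cut that causes the infinite variance. It adds little bias because $|K|\le1$ on $[\lambda_0,\infty)$, while $K(-x)$ is exponentially large in $N$.

**Algorithm 1** Learning from timed positives

1. Set $\tilde y_i=w(\tau_i)$ for labeled examples and $\tilde y_i=0$ for the others.
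2. Return $\hat f\in\mathcal F$ minimizing $\sum_i(1-2\tilde y_i)f(X_i)$.

### 4.2. The Minimax Rate

**Theorem 1.** *Suppose Assumptions 1 and 2 hold for a known expert satisfying (L). Then Algorithm 1 has excess risk at most $C(\rho(n/d)+\epsilon)$.*

**Theorem 2.** *Suppose Assumption 1 holds for a known expert satisfying (U). For every $\mathcal F$ and every learner, proper or not, some law satisfying Assumption 2 forces excess risk at least $c(\rho(n/d)+\epsilon)$.*

**Corollary 1.** *Consider a known expert under Assumptions 1 and 2.*

*(i) In the standard diffusion model with $v_0L<\pi$, the minimax excess risk is*

$$\Theta\Big(\Big(\frac dn\Big)^{\frac2\pi\arctan(v_0L/\pi)}\Big(\log\frac nd\Big)^{-3/2}+\epsilon\Big).$$

*If $v_0L\ge\pi$, it is $\Theta(\sqrt{d/n}+\epsilon)$.*

*(ii) Let $\epsilon=0$. Suppose $\psi$ is bounded away from zero on bounded intervals and $-r^{-1}\log\psi(r)\to\kappa\in(0,\infty)$. Then the minimax excess risk is $(d/n)^{\gamma+o(1)}$ as $n/d\to\infty$.*

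*(iii) If the expert always gives up by a fixed deadline, the minimax excess risk is not $O((d/n)^\xi)$ for any $\xi>0$.*

*Proof.* Part (i) follows from (2). In (ii), (L) holds with every rate above $\kappa$, and (U) holds with every rate below it. In (iii), (U) holds with every rate. □

For $a=b$, the product $v_0L$ is the log-odds of the guaranteed detection probability. Table 1 lists some exponents.

| Guaranteed detection probability | 0.6 | 0.8 | 0.9 | 0.96 |
|---|---|---|---|---|
| Truncated unbiased weight | 0.02 | 0.16 | 0.33 | 0.50 |
| Optimal exponent $\gamma$ | 0.08 | 0.26 | 0.39 | 0.50 |

*Table 1.* Exponents of $d/n$ for a symmetric diffusion expert.

The weights do not depend on $X$, so other supervised methods can use them too. For instance, the logistic loss $\log(1+e^{\theta^Tx})-\tilde y\,\theta^Tx$ is still convex in $\theta$. We also obtain an analogue, without SCAR, of the statistical query simulation of Denis (1998).

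**Corollary 2.** *In the setting of Theorem 1 with $\epsilon=0$, the mean of any function $Q(X,y)\in[-1,1]$ can be estimated within $\xi$, with probability $1-\eta$, from $O(\xi^{-1/\gamma}\log(2/\eta))$ examples.*

*Proof.* Average $Q(X,0)+\tilde y\,(Q(X,1)-Q(X,0))$ over $m$ examples. By (3), the bias and the standard deviation are both $O(m^{-\gamma})$. Take the median of $O(\log(2/\eta))$ such averages. □

Every efficient statistical query algorithm therefore remains efficient in this setting, if an evaluation of $w$ counts as one step.

## 5. Relaxing the Assumptions on the Expert

### 5.1. False Positives

Consider a forced-choice expert with known thresholds $\pm a$. The expert reports which threshold $Z$ reaches first, and when. No answer is verified. Assume that $(2y-1)V\ge v_0$ almost surely. Equivalently, the error probability given $(X,y,V)$ is at most $\eta=1/(1+e^{2av_0})<1/2$. It may otherwise depend on the example in any way.

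**Theorem 3.** *For this expert, if $\eta>1/(1+e^\pi)$, the minimax excess risk is $\Theta(m^{-\gamma}(\log m)^{-1/2})$, where*

$$\gamma=\frac2\pi\arctan\Big(\frac1\pi\log\frac{1-\eta}{\eta}\Big).$$

*It is $\Theta(m^{-1/2})$ if $\eta<1/(1+e^\pi)$, and $m^{-1/2+o(1)}$ at equality.*

### 5.2. An Unknown Expert

Return to PU data from the standard diffusion model. Suppose the recorded time is now $R=r_0+\tau$, where $r_0$ is a non-decision time, and that $\theta=(a,b,r_0)$ is unknown.

**Theorem 4.** *Suppose Assumption 2 holds and, for a known $B\ge1$,*

$$a,b\in[1/B,B],\qquad r_0\in[0,B],\qquad |V|\le B,\qquad\Pr(y=1)\ge1/B.$$

*For every $\xi>0$, a learner that does not know $\theta$ achieves excess risk at most $C(m^{-\gamma+\xi}+\epsilon)$. Here $\gamma$ is the exponent of the true expert, and $C$ depends only on $B$, $v_0$ and $\xi$.*

The learner needs neither negative labels nor the times at which the expert gave up. The proof of Theorem 2 uses unbounded drifts, so we do not claim that this exponent is optimal for a fixed $B$.

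## 6. Conclusions and Outlook

For a timed diffusion expert whose evidence points in the right direction, labeling bias can be removed without modeling its dependence on the features. For a known expert, the optimal exponent is set by one ratio, $v_0/\sqrt{2\kappa}$, which compares the weakest signal with the expert's impatience. Corollary 1 also bears on data collection: a hard deadline rules out every polynomial worst-case rate.

The results rely on Brownian evidence and on a threshold and stopping rule shared by all examples. A known lapse probability is covered through $\psi$. An unknown one is confounded with the scale of $t$, as under SCAR. We have not tested the method on data. Natural next steps are experiments on timed go/no-go annotations, adaptation to $v_0$, and thresholds that vary between examples.

## References

Anonymous. Exploiting labeling bias in learning from positive and unlabeled data. Manuscript.

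Balka, J., Desmond, A. F., and McNicholas, P. D. Review and implementation of cure models based on first hitting times for Wiener processes. *Lifetime Data Analysis*, 2009.

Bekker, J., Robberechts, P., and Davis, J. Beyond the selected completely at random assumption for learning from positive and unlabeled data. *ECML PKDD*, 2019.

Blanchard, G., Lee, G., and Scott, C. Semi-supervised novelty detection. *JMLR*, 2010.

Brown, H. J. and Grabovsky, Y. On feasibility of extrapolation of completely monotone functions. *SIAM Journal on Mathematical Analysis*, 2024.

Coudray, O., Keribin, C., Massart, P., and Pamphile, P. Risk bounds for positive-unlabeled learning under the selected at random assumption. *JMLR*, 2023.

Denis, F. PAC learning from positive statistical queries. *ALT*, 1998.

Echenique, F., Fallah, A., Huang, B., and Jordan, M. I. Response time enhances alignment with heterogeneous preferences. arXiv:2605.06987, 2026.

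Elkan, C. and Noto, K. Learning classifiers from only positive and unlabeled data. *KDD*, 2008.

Fudenberg, D., Newey, W., Strack, P., and Strzalecki, T. Testing the drift-diffusion model. *PNAS*, 2020.

Furmańczyk, K., Mielniczuk, J., Rejchel, W., and Teisseyre, P. Double logistic regression approach to biased positive-unlabeled data. *ECAI*, 2023.

Gomez, P., Ratcliff, R., and Perea, M. A model of the go/no-go task. *Journal of Experimental Psychology: General*, 2007.

Kato, M., Teshima, T., and Honda, J. Learning from positive and unlabeled data with a selection bias. *ICLR*, 2019.

Kumagai, A., Iwata, T., Takahashi, H., Nishiyama, T., Adachi, K., and Fujiwara, Y. AUC maximization from biased positive-unlabeled data with confidence. arXiv:2609.10928, 2026.

Natarajan, N., Dhillon, I., Ravikumar, P., and Tewari, A. Learning with noisy labels. *NIPS*, 2013.

Navarro, D. and Fuss, I. Fast and accurate calculations for first-passage times in Wiener diffusion models. *Journal of Mathematical Psychology*, 2009.

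Polyanskiy, Y., Suresh, A. T., and Wu, Y. Sample complexity of population recovery. *COLT*, 2017.

Ransford, T. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

Ratcliff, R. A theory of memory retrieval. *Psychological Review*, 1978.

Shajarisales, N., Spirtes, P., and Zhang, K. Learning from positive and unlabeled data by identifying the annotation process. arXiv:2003.01067, 2020.

van der Vaart, A. and Wellner, J. *Weak Convergence and Empirical Processes*. Springer, 1996.

Weng, Q. and Engelhard, M. M. When are time-to-event models a waste of time? Bridging mixture cure models and positive-unlabeled learning for binary classification under right-censoring. arXiv:2609.19370, 2026.

Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

# Supplementary Material

## A. Two Analytic Lemmas

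In this section $\lambda_0<\kappa$, so $2\alpha<\pi/2$. Put $\beta_0=(\kappa-\lambda_0)/2$ and $\kappa_1=3\kappa/4$. Recall that $e^{\pi N}=m$.

We use the principal arccosine. Then $\zeta$ is analytic off $(-\infty,-\kappa]\cup[\lambda_0,\infty)$, with real part in $(0,\pi)$. It has the following properties.

**(P1)** For $\lambda\ge\lambda_0$, $\zeta(\lambda\pm i0)=\mp i\operatorname{arccosh}z(\lambda)$. Since $\cosh$ is even, $K$ extends analytically to $\operatorname{Re}\lambda>-\kappa$, and $|K|\le1$ on $[\lambda_0,\infty)$.

**(P2)** The function $\zeta$ decreases on $(-\kappa,\lambda_0]$. Since $z(0)=\cos2\alpha$, we have $\zeta(0)=2\alpha$. Moreover $\zeta(-x)\ge2\alpha+cx$ for $0\le x<\kappa$.

**(P3)** On the line $\operatorname{Re}\lambda=-\beta_0$ we have $\operatorname{Re}\zeta=\pi/2$. If $\beta_0\le\beta<\kappa$, then $|K(\lambda)|\le e^{N\zeta(-\beta)}$ on $\operatorname{Re}\lambda\ge-\beta$.

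For (P3), use $\operatorname{Re}z=\cos(\operatorname{Re}\zeta)\cosh(\operatorname{Im}\zeta)$. If $\operatorname{Re}\zeta>\pi/2$, this gives $\cos(\operatorname{Re}\zeta)\ge\operatorname{Re}z\ge z(-\beta)$. Hence $\operatorname{Re}\zeta\le\zeta(-\beta)$ in all cases.

We treat two cases together. In each, $\Psi$ is the Laplace transform of $u$, and $\varrho(x)=-\pi^{-1}\operatorname{Im}\Psi(-x+i0)$.

| Case | $u$ | $\Psi(\lambda)$ | $\varrho(x)$ | $\nu$ |
|---|---|---|---|---|
| PU | $g_a$ | $e^{-a\sqrt{2\lambda}}$ | $\sin(a\sqrt{2x})/\pi$ | $3/2$ |
| Two-choice, $\kappa=\pi^2/(8a^2)$ | $\sum_{j\ge0}g_{(2j+1)a}$ | $1/(2\sinh(a\sqrt{2\lambda}))$ | $1/(2\pi\sin(a\sqrt{2x}))$ | $1/2$ |

In both cases, $\Psi$ is analytic on $\operatorname{Re}\lambda>-\kappa$ off the cut $(-\kappa,0]$. It is $O(|\lambda|^{-1/2})$ at zero and $O(e^{-c\sqrt{|\lambda|}})$ at infinity. Also $|\varrho(x)|\le Cx^{\nu-1}$ on $(0,\kappa]$, and $\varrho(x)\sim cx^{\nu-1}$ at zero.

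Moving the line in the Laplace inversion formula to $\operatorname{Re}\lambda=-\kappa_1$, around the cut, gives

$$u(1+r)=\int_0^{\kappa_1}e^{-x}\varrho(x)e^{-xr}dx+u_1(r),\qquad|u_1(r)|\le Ce^{-\kappa_1r}.\tag{6}$$

Put $\delta=N^{-\nu}e^{-2\alpha N}$. This is a constant multiple of $m^{-\gamma}(\log m)^{-\nu}$.

**Lemma 3.** *There is a real function $q$ such that*

$$\int_0^\infty q^2e^{(\kappa-\lambda_0)r}dr\le Cm\delta^2,\qquad\int_0^\infty q^2e^{\kappa r}dr\le Cm\delta,\tag{7}$$

*and such that*

$$E(\lambda)=\int_0^\infty\big(u(1+r)-q(r)\big)e^{-\lambda r}dr$$

*satisfies $|E(\lambda)|\le C\delta$ for $\lambda\ge\lambda_0$. In the PU case, also $|E(\lambda)|\le C$ for all $\lambda\ge0$.*

*Proof.* Define

$$Q(\lambda)=\int_0^{\kappa_1}e^{-x}\varrho(x)T_x(\lambda)\,dx,\qquad T_x(\lambda)=\frac{1-K(\lambda)/K(-x)}{\lambda+x}.$$

The singularity of $T_x$ is removable, so $Q$ is analytic on $\operatorname{Re}\lambda>-\kappa$. By (P2),

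$$\int_0^{\kappa_1}\frac{|\varrho(x)|}{K(-x)}dx\le Ce^{-2\alpha N}\int_0^\infty x^{\nu-1}e^{-cNx}dx\le C\delta.\tag{8}$$

Fix $\beta\in\{\beta_0,\kappa/2\}$. We claim that

$$|Q(\lambda)|\le\frac{C\delta e^{N\zeta(-\beta)}}{1+|\lambda|}\qquad(\operatorname{Re}\lambda\ge-\beta).\tag{9}$$

Note first that $\delta e^{N\zeta(-\beta)}\ge c$, because $\zeta(-\beta)\ge\pi/2>2\alpha$.

For $x\le\beta/2$ we have $|\lambda+x|\ge c(1+|\lambda|)$. So (P3) and (8) bound this part of the integral as required.

For $x>\beta/2$, fix $\omega>0$ so small that $\beta+2\omega<\kappa$ and

$$\zeta(-\beta-2\omega)-\zeta(-\beta/2)<\zeta(-\beta)-2\alpha.$$

If $|\lambda+x|\ge\omega$, bound $T_x(\lambda)$ directly. Otherwise apply the maximum principle on the disc of radius $\omega$ about $-x$, on which the real part is at least $-\beta-2\omega$. In both cases,

$$|T_x(\lambda)|\le C\,\frac{1+e^{N(\zeta(-\beta-2\omega)-\zeta(-\beta/2))}}{1+|\lambda|}.$$

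The strict inequality in the choice of $\omega$ absorbs the factor $N^{-\nu}$ in $\delta$. This proves (9).

By (9) and the Paley–Wiener theorem, $Q$ is the Laplace transform of a real function $q_1$ with

$$\int_0^\infty q_1^2e^{2\beta r}dr\le C\delta^2e^{2N\zeta(-\beta)}.$$

By uniqueness of Laplace transforms, $q_1$ is the same for both values of $\beta$. Now $\zeta(-\beta_0)=\pi/2$, and

$$\zeta(-\kappa/2)=\pi/2+\arcsin(\sin^2\alpha)\le\pi/2+\alpha.$$

So $q_1$ satisfies (7). By (6), $q=q_1+u_1$ does too. In the PU case this $q$ has the transform (5).

Finally,

$$E(\lambda)=K(\lambda)\int_0^{\kappa_1}\frac{e^{-x}\varrho(x)}{(\lambda+x)K(-x)}dx.$$

For $\lambda\ge\lambda_0$, apply (P1) and (8). For $0\le\lambda\le\lambda_0$ we have $0<K(\lambda)\le K(-x)$. Hence $|E(\lambda)|\le\int_0^{\kappa_1}|\varrho(x)|x^{-1}dx$, which is finite in the PU case. □

**Lemma 4.** *For $\lambda\ge\lambda_0$ define*

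$$\Delta(\lambda)=\frac{\sin(N\operatorname{arccosh}z(\lambda))}{\pi(\lambda+\kappa)^2},\qquad M(r)=\int_{\lambda_0}^\infty e^{-\lambda r}\Delta(\lambda)\,d\lambda.$$

*For large $N$,*

$$\int_0^\infty M(r)^2e^{-(\kappa-\lambda_0)r}dr\le\frac Cm,\qquad\int_{\lambda_0}^\infty\Psi(\lambda)\Delta(\lambda)\,d\lambda\ge c\delta.$$

*Proof.* Let $\Gamma(\lambda)=e^{-N\zeta(\lambda)}(\lambda+\kappa)^{-2}$. By (P1),

$$2\pi i\,\Delta(\lambda)=\Gamma(\lambda+i0)-\Gamma(\lambda-i0).$$

We have $|\Gamma|\le|\lambda+\kappa|^{-2}$ throughout its domain. On the line $\operatorname{Re}\lambda=-\beta_0$, (P3) gives $|\Gamma|=m^{-1/2}|\lambda+\kappa|^{-2}$.

Apply Cauchy's theorem to $e^{-\lambda r}\Gamma(\lambda)$ on the half-plane $\operatorname{Re}\lambda>-\beta_0$ slit along $[\lambda_0,\infty)$. The arcs at infinity contribute nothing, so

$$M(r)=\frac{e^{\beta_0r}}{2\pi}\int_{\mathbb R}e^{-i\omega r}\,\Gamma(-\beta_0+i\omega)\,d\omega.$$

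Plancherel's theorem gives the first bound.

The same argument for $\Psi\Gamma$ has the additional cut $[-\beta_0,0]$. It gives

$$\int_{\lambda_0}^\infty\Psi\Delta\,d\lambda=\int_0^{\beta_0}\frac{\varrho(x)e^{-N\zeta(-x)}}{(\kappa-x)^2}dx+O(m^{-1/2}).$$

The function $\zeta(-x)$ has its unique minimum $2\alpha$ at $x=0$, with positive derivative there. By Laplace's method, the last integral is asymptotic to a positive multiple of $\delta$. Since $m^{-1/2}=o(\delta)$, the second bound follows. □

## B. Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* If $\lambda_0<\kappa$, use the PU case of Lemma 3.

If $\lambda_0\ge\kappa$, the truncated $q$ of Section 4.1 satisfies the conclusions of Lemma 3 with $\delta=m^{-1/2}$. Indeed, $\int q^2\le C$ and $e^{\kappa r}\le\sqrt m$ on the support of $q$, which gives (7). Moreover $0\le E(\lambda)\le m^{-\lambda/(2\kappa)}$.

Let $\lambda=v^2/2$. By (1), (4) and (L),

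$$\mathbb E_v\tilde y=e^{av-a|v|}-e^{av-\lambda}E(\lambda),\qquad\mathbb E_v\tilde y^2\le C+Ce^{av-\lambda}\int_0^\infty q^2e^{(\kappa-\lambda)r}dr.$$

Since $e^{av-\lambda}\le e^{a^2/2}$ and $\delta\asymp\rho$, the bounds (3) follow. □

*Proof of Theorem 1.* We have $\operatorname{err}(f)=\mathbb Ey+\mathbb E[(1-2y)f(X)]$. Also $\tilde y=0$ when $y=0$. Therefore (3) and Assumption 2 give

$$\sup_f|\mathbb E[(\tilde y-y)f(X)]|\le C(\rho+\epsilon),\qquad\mathbb E(1-2\tilde y)^2\le Cm(\rho^2+\epsilon\rho).$$

For a class of indicators of VC dimension $d$ and a square-integrable multiplier $A$,

$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_iA_if(X_i)-\mathbb E[Af(X)]\Big|\le C\sqrt{\frac dn\,\mathbb EA^2}$$

(van der Vaart & Wellner, 1996, Theorems 2.6.4 and 2.14.1). With $A=1-2\tilde y$, the right side is at most $C(\rho+\epsilon)$.

So, in expectation, the objective of Algorithm 1 divided by $n$ is uniformly within $C(\rho+\epsilon)$ of $\operatorname{err}(f)-\mathbb Ey$. The excess risk is at most twice this amount. □

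## C. Proof of Theorem 2

A measure $G$ on $\mathbb R$ of mass at most one specifies a conditional law through $G(dv)=\Pr(y=1,V\in dv\mid X)$. Its mass is the posterior.

**Two close laws.** Suppose $\lambda_0<\kappa$, and take the PU case of Section A. Let $D$ and $D_0$ be the images under $\lambda\mapsto\sqrt{2\lambda}$ of the following measures on $[\lambda_0,\infty)$:

$$\Psi(\lambda)\Delta(\lambda)\,d\lambda\qquad\text{and}\qquad\frac{\Psi(\lambda)\,d\lambda}{\pi(\lambda+\kappa)^2}.$$

Then $|D|\le D_0$. Choose $c_1$ so that $c_1D_0$ has mass $1/4$. Let $G_0$ be $c_1D_0$ plus an atom of mass $1/4$ at $v_0$. For a small constant $c_2\le c_1$, put $G_\pm=G_0\pm c_2D$.

These are nonnegative measures on $[v_0,\infty)$. Their masses are $1/2\pm\mu$, where $c\,c_2\delta\le\mu\le1/4$ by Lemma 4.

Let $P_0$ and $P_\pm$ be the corresponding laws of the label and its time. By (1), their densities on $\{l=1\}$ are $p_0$ and $p_0\pm c_2\varphi M$, where $p_0(r)\ge\frac14e^{-\lambda_0r}\varphi(r)$. Also $P_0(l=0)\ge1/2$. Cauchy–Schwarz, (U) and Lemma 4 give

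$$\chi^2(P_\pm\|P_0)\le4c_2^2\int\varphi M^2e^{\lambda_0r}dr+2c_2^2\Big(\int\varphi M\,dr\Big)^2\le\frac{Cc_2^2}{m}.\tag{10}$$

If $\lambda_0\ge\kappa$, instead take $G_0$ and $G_\pm$ to be atoms at $v_0$ with masses $1/2$ and $1/2\pm\mu$, where $\mu=c_2/\sqrt m$. The final bound in (10) then holds even if $y$ is observed.

**Assouad's argument.** Let $X$ be uniform on $d$ points shattered by $\mathcal F$. Assign $G_+$ or $G_-$ to each point according to independent fair signs.

By (10), changing one sign changes the law of one example by at most $Cc_2^2/(md)=Cc_2^2/n$ in squared Hellinger distance. For small $c_2$, the laws of the whole sample are then within total variation distance $1/2$.

Any learner therefore misses the Bayes label at each point with probability at least $1/4$. Each miss costs $2\mu/d$, and the Bayes labeling is realized in $\mathcal F$. The average excess risk is at least $\mu/2\ge c\rho$.

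**The term $\epsilon$.** Put $k=e^{-2av_0}$ and $A=1/2-(1+k)\epsilon/2\ge0$. Concentrate $X$ on one shattered point. Compare two measures: the first has mass $A$ at $v_0$ and mass $\epsilon$ at $-v_0$, and the second has mass $A+k\epsilon$ at $v_0$.

Both satisfy Assumption 2, and by (1) they generate identical data. Their posteriors are $1/2\pm(1-k)\epsilon/2$. One of them thus forces excess risk at least $(1-k)\epsilon/2$. Taking the larger of the two lower bounds proves the theorem. □

## D. Proof of Theorem 3

Let $J\in\{\pm1\}$ be the answer and $\tau$ the exit time. As in Lemma 1, the pair $(J,\tau)$ has density $e^{jav-v^2r/2}\varphi(r)$, with $\varphi=\varphi_{a,a}$. Here $\kappa=\pi^2/(8a^2)$, so

$$\sqrt{\lambda_0/\kappa}=\frac{2av_0}{\pi}=\frac1\pi\log\frac{1-\eta}{\eta}.$$

We use the two-choice case of Section A. First suppose $\lambda_0<\kappa$.

**Upper bound.** Set $w=u/\varphi$ on $(0,1]$, where it is bounded by (2). For $r>1$ set $w(r)=q(r-1)/\varphi(r)$, with $q$ from Lemma 3. Conditionally on $V=v$, with $\lambda=v^2/2\ge\lambda_0$,

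$$\mathbb E[Jw(\tau)]=\operatorname{sign}v-2\sinh(av)e^{-\lambda}E(\lambda)=\operatorname{sign}v+O(\delta),$$

$$\mathbb E\,w(\tau)^2\le C+C\cosh(av)e^{-\lambda}\int q^2e^{(\kappa-\lambda)r}dr\le Cm\delta^2.$$

The proof of Theorem 1 applies to $\tilde y=(1+Jw(\tau))/2$ and gives excess risk $O(\delta)$.

**Lower bound.** Construct $G_\pm$ as in Section C, using the two-choice $\Psi$. Let the law of $V$ be $G_\pm$ on the positive half-line and the reflection of $G_\mp$ on the negative half-line. Its total mass is one. Set $y=\mathbf 1\{V>0\}$.

The posteriors are $1/2\pm\mu$ with $\mu\ge c\,c_2\delta$. The densities of $(J,\tau)$ are $p_0(r)\pm jc_2\varphi(r)M(r)$, where $p_0\ge\frac14e^{-\lambda_0r}\varphi$. So the $\chi^2$ divergence is again at most $Cc_2^2/m$, and Assouad's argument gives the lower bound $c\delta$.

**Remaining cases.** For every $v_0$, atoms at $\pm v_0$ give the lower bound $cm^{-1/2}$ as in Section C. If $\lambda_0>\kappa$, take $q(r)=u(1+r)$, which is bounded by (6). The bias is then zero and the second moment is bounded, which gives the matching upper bound. If $\lambda_0=\kappa$, apply the first upper bound with smaller values of $v_0$ tending to the given one. □

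## E. Proof of Theorem 4

Constants in this section depend only on $B$, $v_0$ and $\xi$, unless a subscript shows otherwise. Call $(\theta,G)$ *admissible* if $\theta$ satisfies the bounds of the theorem and $G$ is a measure on $[-B,B]$ with mass in $[1/B,1]$. Let $H_{\theta,G}(r)=\Pr(l=1,R\le r)$ when $G(dv)=\Pr(y=1,V\in dv)$.

**Lemma 5.** *If two admissible pairs satisfy $\|H_{\theta,G}-H_{\tilde\theta,\tilde G}\|_\infty\le\eta$ and $\eta$ is small enough, then*

$$\|\theta-\tilde\theta\|_1\le\eta\exp\Big(\frac{C\log(1/\eta)}{\log\log(1/\eta)}\Big).$$

*Proof.* We use two classical facts about a polynomial of degree $k$ that is bounded by one on an interval $I$.

- Markov's inequality: its derivative on $I$ is at most $2k^2/|I|$ in absolute value.
- Bernstein's growth inequality: its modulus is at most $C^k$ at complex points within distance $10|I|$ of $I$.

Let $\ell=\log(1/\eta)$ and $k=\lceil2\ell/\log\ell\rceil$. Then $k=o(\ell)$. For each fixed $C$ and small $\eta$, we have $(C/k)^k\le\eta$ and $\ell^C\le e^k$.

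By symmetry assume $\omega=r_0-\tilde r_0\ge0$, and measure time from $r_0$. Put $e_0=\|\theta-\tilde\theta\|_1$ and $e_1=|a-\tilde a|+\omega$. The densities of $H$ and $\tilde H$ are

$$p(r)=\varphi_{a,b}(r)\mu(r),\qquad\tilde p(r)=\varphi_{\tilde a,\tilde b}(r+\omega)\tilde\mu(r).$$

Here $\mu$ and $\tilde\mu$ are mixtures of the functions $e^{-\lambda r}$, $0\le\lambda\le B^2/2$, with total weight in $[c,C]$. Their logarithms are therefore analytic and bounded on a fixed disc about zero.

By (2),

$$\psi_{a,b}(r)=\frac{\varphi_{a,b}(r)}{g_a(r)}=1-\Big(1+\frac{2b}{a}\Big)e^{-2b(a+b)/r}+\cdots.\tag{11}$$

As $r\downarrow0$, the omitted terms and their first derivatives in $(a,b,r)$ are uniformly $O(e^{-(2b(a+b)+c)/r})$.

**Step 1: polynomial approximation.** Since $H(0)=0$, we have $\eta\ge\tilde H(0)\ge ce^{-C/\omega}$ when $\omega>0$. Thus $\omega\le C/\ell$.

Fix $A\ge1$ and put $h=1/(Ak)$ and $I=[h,2h]$. Then $\omega=o(h)$.

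For $r\in I$, (2) shows that $H-\tilde H$ is analytic and bounded by $C$ on the disc of radius $h/2$ about $r$. Its Taylor polynomial of degree $\lceil2\ell\rceil$ at $r$ is therefore bounded by $C\eta$ on $[r-h/4,r+h/4]$. Markov's inequality gives $|p(r)-\tilde p(r)|\le C\ell^2\eta/h$.

Both densities are at least $e^{-C/h}$ on $I$. The degree-$k$ Taylor polynomials at zero of $\log\mu$ and $\log\tilde\mu$ have error at most $(Ch)^k\le\eta$ on $I$. Hence there is a polynomial $P$ of degree at most $k$ such that

$$\sup_I|D-P|\le\eta e^{C_Ak},\qquad D(r)=\log\varphi_{a,b}(r)-\log\varphi_{\tilde a,\tilde b}(r+\omega).\tag{12}$$

**Step 2: the parameters $a$ and $r_0$.** Let

$$D_1(r)=\log\frac{g_a(r)}{g_{\tilde a}(r+\omega)}=\log\frac a{\tilde a}+\frac32\log\Big(1+\frac\omega r\Big)-\frac{a^2}{2r}+\frac{\tilde a^2}{2(r+\omega)}.$$

By (11) and (12),

$$\sup_I|D_1-P|\le E_A:=\eta e^{C_Ak}+Ce_0e^{-cAk}.$$

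We claim that $e_1\le C^kE_A$, with $C$ independent of $A$. We may suppose that $E_A\le e_1$.

On the annulus $h/2\le|r|\le4h$, the function $D_1$ is analytic and bounded by $Ce_1/h^2\le e^ke_1$. So $|P|\le2e^ke_1$ on $I$. Bernstein's inequality then gives $|D_1-P|\le C^ke_1$ on the annulus.

Apply the two-constants theorem (Ransford, 1995, Section 4.3) to the annulus slit along $I$. The shape of this domain does not depend on $h$. Thus, for an absolute constant $c_*\in(0,1)$,

$$|D_1-P|\le E_A^{c_*}(C^ke_1)^{1-c_*}\qquad\text{on }|r|=3h.$$

The same bound holds for the Laurent coefficients of $r^{-1}$ and $r^{-2}$. The polynomial $P$ does not contribute to them, so they equal

$$\tfrac12(3\omega+\tilde a^2-a^2)\qquad\text{and}\qquad-\tfrac34\omega^2-\tfrac12\tilde a^2\omega.$$

Their absolute values sum to at least $ce_1$. Rearranging proves the claim.

Taking $A$ large, we conclude that for every fixed $T$,

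$$e_1\le\eta e^{C_Tk}+e_0e^{-Tk}.\tag{13}$$

**Step 3: the parameter $b$.** Use (12) again, with a new value of $A$. Let $D_2=\log\psi_{a,b}-\log\psi_{a,\tilde b}$. On $I$ we have $|D-D_2|\le Ce_1/h^2$, so

$$\sup_I|D_2-P|\le E':=(\eta+e_1)e^{C_Ak}.$$

By (11), for small $r$ the derivative $\partial_b\log\psi_{a,b}(r)$ lies between two positive constant multiples of $r^{-1}e^{-2b(a+b)/r}$. Integrating between $b$ and $\tilde b$ gives

$$|D_2(2h)|\ge|b-\tilde b|e^{-C/h},\qquad\sup_{[h,3h/2]}|D_2|\le Ce^{-c/h}|D_2(2h)|.$$

Bernstein's inequality on $[h,3h/2]$ now yields

$$|D_2(2h)|\le E'+C^k\big(E'+Ce^{-cAk}|D_2(2h)|\big).$$

Fix $A$ so large that the last term is at most half of the left side. We obtain $|b-\tilde b|\le(\eta+e_1)e^{C'k}$.

Finally, apply (13) with $T=C'+2$:

$$e_0\le2e^{C'k}(\eta+e_1)\le\eta e^{Ck}+2e^{-2k}e_0.$$

This proves the lemma. □

*Proof of Theorem 4.* The exponent $\gamma$ is bounded below over the parameter set, so we may assume that $\xi\le\gamma$.

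**Estimating the expert.** On the first half of the sample, form the empirical version of $H$. Choose an admissible pair $(\hat\theta,\hat G)$ that minimizes the uniform distance to it, up to $1/n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-2/n$,

$$\|H_{\hat\theta,\hat G}-H_{\theta,G}\|_\infty\le C\sqrt{(\log n)/n}.$$

On this event Lemma 5 gives $\iota:=\|\hat\theta-\theta\|_1\le n^{-1/2+o(1)}$. For large $m$, it follows that $\iota\log^2m\le m^{-1/2+\xi/4}$.

**The weight.** Construct the weight of Lemma 2 for the expert $\hat\theta$, with $v_0$ replaced by

$$\hat v=(1-\xi/4)\min\{v_0,\ \pi/(\hat a+\hat b)\}.$$

These parameters stay in a compact subset of the region $\lambda_0<\kappa$, so the constants in Lemma 2 are uniform. For large $m$, the corresponding rate satisfies $\hat\rho\le m^{-\gamma+\xi/2}$. Evaluate the weight at $R-\hat r_0$, and set it to zero outside $(0,\log^2m]$.

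**Its moments under the true expert.** Let $p_v$ and $\hat p_v$ be the densities of $R-\hat r_0$ on $\{l=1\}$ at drift $v$, under $\theta$ and $\hat\theta$ respectively. Differentiating the two series in (2) gives, for $|v|\le B$,

$$|p_v-\hat p_v|\le C\iota\ \text{ on }(0,1],\qquad|p_v-\hat p_v|\le C\iota\,r\,\hat p_v\ \text{ on }[1,\log^2m].$$

Let $\sigma_v^2$ be the second moment of the untruncated $\tilde y$ under $\hat\theta$. The weight is bounded on $(0,1]$, so the second moment of the truncated $\tilde y$ under $\theta$ is at most $C(1+\sigma_v^2)$.

By Cauchy–Schwarz and (U), truncation changes the mean by at most $C\sigma_v/m$. Passing from $\hat\theta$ to $\theta$ changes it by at most $C\iota(\log^2m)(1+\sigma_v)$.

For $v\ge v_0$, the bias is therefore at most $Cm^{\xi/4}\hat\rho$. For all $|v|\le B$, it is at most $C+Cm^{\xi/4}\sqrt{\hat\rho}\le C$.

Thus (3) holds for $|v|\le B$ under the true expert, with $\rho$ replaced by $m^{-\gamma+\xi}$. Run Algorithm 1 on the second half of the sample. The proof of Theorem 1 gives the stated bound, and the exceptional event adds at most $2/n$. □
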